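# Isotonic correction of an estimator of a multivariate monotone function without strict monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a monotone function on $[0,1]^d$ can be made monotone by isotonic regression over a grid. Westling, van der Laan and Carone showed that this correction is asymptotically negligible when the true function is Lipschitz and has slopes bounded away from zero, and they left the case of flat regions open. We remove both restrictions. For any continuous monotone function, and any initial estimator with a continuous weak limit, we give a necessary and sufficient condition for the correction to be negligible. Whether or not this condition holds, we obtain a first-order expansion of the corrected estimator, the limit law of its supremum error, and the limiting coverage of the corrected confidence band. The limit is an isotonic regression carried out separately on the flat pieces of the true function, which may have any dimension. These results hold even though the projection is in general not directionally differentiable in supremum norm. We also recalibrate the corrected band to asymptotically exact coverage, and find its limiting coverage for kernel smoothers under extreme value conditions.

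## 1 Introduction

### 1.1 Background

Distribution functions, dose-response curves and growth curves are monotone, but estimators built one point at a time often are not. A simple remedy is to replace an initial estimator $\theta_n$ of $\theta_0$ by its isotonic regression $\theta_n^*$ over a grid, and to treat the endpoints of a confidence band in the same way.

Westling, van der Laan and Carone (2018), henceforth WLC, studied this procedure in every dimension. Their main result, Theorem 2, is that $\sup|\theta_n^*-\theta_n|=o_P(r_n^{-1})$ at the estimation rate $r_n$. It requires a local equicontinuity condition on $\theta_n$, and linear upper and lower bounds on the increments of $\theta_0$. The lower bound fails when a dose has no effect below a threshold, when a covariate is inactive on part of the domain, or when a distribution has a gap in its support. In their discussion, WLC ask for the exact asymptotic behavior of the corrected estimator and band when $\theta_0$ has flat regions.

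### 1.2 Contribution and organization of the article

We establish the following.

1. We characterize asymptotic equivalence of $\theta_n^*$ and $\theta_n$ (Theorem 1). The theorem of WLC is a special case.
2. For every continuous monotone $\theta_0$, and every initial estimator with a continuous weak limit, we find (Theorem 2):
   - (a) the limit law of the supremum error over the grid, with no condition on the rate at which the grid is refined;
   - (b) an expansion of $\theta_n^*$ that is uniform outside a set of arbitrarily small measure.
3. We compute the limiting coverage of the corrected band and make it exact by recalibration (Corollary 1). For a Gaussian limit with full support, correction changes the coverage if and only if $\theta_0$ is free of some coordinate on some open box (Corollary 2).
4. For kernel smoothers satisfying extreme value conditions, and piecewise analytic $\theta_0$, correction turns coverage $1-\alpha$ into $(1-\alpha)^p$. Here $p$ is the volume on which all partial derivatives of $\theta_0$ are positive (Theorem 3).

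Theorem 2 is our main result. Section 2 contains the general theory, Section 3 two classes of estimators, and Section 4 examples. Proofs are in the appendices.

### 1.3 Other results on flat regions

On countable ordered sets, the limit is known to be a concatenation of isotonic regressions over level sets (Jankowski and Wellner, 2009; Anevski and Pastukhov, 2018). On a continuum, projection onto a convex subset of a Hilbert space is directionally differentiable at points of that set (Zarantonello, 1971). This gives a limit in $L_2$, described through a tangent cone (Fang and Santos, 2019; Lin et al., 2019). Convergence in $L_2$ does not determine the limit of a supremum, of a coverage probability, or of the value at a point, and these are our subject.

Chernozhukov et al. (2009) and Chen et al. (2021) show that monotone corrections cannot increase the supremum error or lower coverage. We identify the limits of both quantities. Dette, Kroll and Volgushev (2026) treat flat targets for a different correction, rearrangement, in the cases of the uniform density and the independence copula.

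## 2 Main results

### 2.1 Definitions and statistical setup

Let $\mathcal T=[0,1]^d$ carry the coordinatewise order $\le$, the maximum norm, and Lebesgue measure $\mu$. Monotone means non-decreasing. A set is *upper* if its indicator is monotone, and *lower* if its complement is upper. We write $\|f\|_S=\sup_S|f|$ and
$$w(f,\delta)=\sup\{|f(s)-f(t)|:\|s-t\|\le\delta\}.$$

The target $\theta_0:\mathcal T\to\mathbb R$ is monotone and Borel, and $\theta_n$ has bounded Borel paths. The grid $\mathcal T_n=\prod_j\mathcal T_{n,j}$ is finite and may depend on the data. Each factor contains $0$ and $1$, and the mesh is $\omega_n=\sup_t\min_{s\in\mathcal T_n}\|t-s\|$. Let $\Pi_n$ be unweighted least squares isotonic regression on $\mathcal T_n$. As in WLC, $\theta_n^*=\Pi_n\theta_n$ on the grid, and elsewhere $\theta_n^*(t)$ is a convex combination of its values at the vertices of a cell containing $t$. For constants $r_n\to\infty$, put
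$$Z_n=r_n(\theta_n-\theta_0),\qquad Z_n^*=r_n(\theta_n^*-\theta_0).$$
Weak convergence, written $\rightsquigarrow$, and outer probabilities are as in van der Vaart and Wellner (1996).

WLC assume $r_n\omega_n\to_P0$ and the following:

- **(A)** $w(Z_n,1/r_n)\to_P0$;
- **(B)** $\theta_0$ is Lipschitz;
- **(C)** for some $K_0>0$, $\theta_0(t)-\theta_0(s)\ge K_0\|t-s\|$ whenever $s\le t$.

We state (C) for comparable pairs, which is how their proof uses it.

To describe flat regions, write $s\preceq t$ if $s\le t$ and $\theta_0(s)=\theta_0(t)$. For a Borel probability measure $\nu$, let $\Pi^\nu$ be the $L_2(\nu)$ projection onto the closed convex cone of functions that are monotone off a null set. Let $\Pi_0^\nu$ be the same projection for the order $\preceq$.

Let $\mathcal S^+$ consist of the sets $U\cap\{\theta_0\le b\}$, and $\mathcal S^-$ of the sets $L\cap\{\theta_0\ge b\}$, where $U$ is a Borel upper set, $L$ is a Borel lower set, and $b\in\mathbb R$. Omitting null sets $S$, define
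$$M_\nu^+(h)=\sup_{S\in\mathcal S^+}\frac1{\nu(S)}\int_Sh\,d\nu,\qquad M_\nu^-(h)=\inf_{S\in\mathcal S^-}\frac1{\nu(S)}\int_Sh\,d\nu .$$
We drop $\nu$ from the notation when $\nu=\mu$. We evaluate $\Pi h$ and $\Pi_0h$ at a point $t$ by taking the upper limit of their averages over balls of $\mathcal T$ shrinking to $t$.

The operator $\Pi_0$ has a concrete form. Let $J(t)$ be the set of coordinates $j$ such that $\theta_0$ is constant on a nondegenerate segment in direction $j$ containing $t$. The *plateau* of $t$ is
$$C(t)=\{s\in\mathcal T:\theta_0(s)=\theta_0(t),\ s_j=t_j\text{ for all }j\notin J(t)\}.$$

**Proposition 1.** *Let $h$ be bounded and Borel. For almost every $t$, the set $C(t)$ has positive $|J(t)|$-dimensional Lebesgue measure, and the restriction of $\Pi_0h$ to $C(t)$ is the isotonic regression of $h$ on $C(t)$ with respect to that measure. In particular, $\Pi_0h(t)=h(t)$ for almost every $t$ with $J(t)=\emptyset$.*

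On a plateau the distribution of the grid points matters. Cut the $j$th axis into $|\mathcal T_{n,j}|$ equal intervals, and send the $i$th interval to the $i$th smallest point of $\mathcal T_{n,j}$. This defines a map $\varphi_n:\mathcal T\to\mathcal T_n$. Put
$$\varepsilon_n=\sup_t\|\varphi_n(t)-t\|.$$
Always $\omega_n\le\varepsilon_n$, and equally spaced grids have $\varepsilon_n\le2\omega_n$. The condition $\varepsilon_n\to_P0$ says that the grid is asymptotically uniform. If the factors have other continuous, strictly increasing limiting distribution functions $F_j$, the change of variables $t_j\mapsto F_j(t_j)$ restores it.

### 2.2 Properties of the projected estimator

We will use the following condition.

- **(W)** $\theta_0$ is continuous, and $Z_n\rightsquigarrow G$ in $\ell^\infty(\mathcal T)$ for a random element $G$ of $C(\mathcal T)$.

For $J\subsetneq\{1,\dots,d\}$, let $\theta_n^J$ be the isotonic regression of $\theta_n$ on $\mathcal T_n$ with monotonicity imposed only in the coordinates in $J$. Thus $\theta_n^\emptyset=\theta_n$. Write $s\le_Jt$ if $s\le t$ and $s_j=t_j$ for $j\in J$, and set
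$$V_n^J=\max\{\theta_n(s)-\theta_n(t):s,t\in\mathcal T_n,\ s\le_Jt\},$$
$$m_J(\delta)=\inf\{\theta_0(t)-\theta_0(s):s\le_Jt,\ \|t-s\|=\delta\}.$$

**Theorem 1.**

*(i) For every $n$, $\|\theta_n^*-\theta_n^J\|_{\mathcal T_n}\le V_n^J$ and $\|\theta_n^*-\theta_n\|_{\mathcal T_n}\ge V_n^\emptyset/2$.*

*(ii) Suppose that $w(Z_n,\delta_n)\to_P0$ and $\liminf r_nm_J(\delta_n)>0$ for some constants $\delta_n\in(0,1]$. Then $\|\theta_n^*-\theta_n^J\|_{\mathcal T_n}=o_P(r_n^{-1})$. If $J=\emptyset$ and $r_nw(\theta_n,\omega_n)\to_P0$, the same holds over $\mathcal T$.*

*(iii) Suppose that (W) holds, $\omega_n\to_P0$ and $r_nw(\theta_0,\omega_n)\to_P0$. Then $\|\theta_n^*-\theta_n\|_{\mathcal T}=o_P(r_n^{-1})$ if and only if, almost surely, $G(s)\le G(t)$ for all $s\preceq t$.*

The theorem of WLC follows from part (ii) with $J=\emptyset$ and $\delta_n=1/r_n$. On the grid, neither (B) nor a mesh condition is needed. With $J\ne\emptyset$, part (ii) allows arbitrary flatness in the coordinates in $J$ under (A) alone. The case $J=\emptyset$ of part (i) is essentially known (Ubhaya, 1974; Yang and Barber, 2019).

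The next theorem applies whether or not the two estimators are equivalent.

**Theorem 2.** *Suppose that (W) holds and $\varepsilon_n\to_P0$.*

*(i) We have $\max_{\mathcal T_n}Z_n^*=M^+(Z_n)+o_P(1)$ and $\min_{\mathcal T_n}Z_n^*=M^-(Z_n)+o_P(1)$. Consequently,*
$$r_n\|\theta_n^*-\theta_0\|_{\mathcal T_n}\rightsquigarrow\|\Pi_0G\|_{\mathcal T}=\max\{M^+(G),-M^-(G)\}.$$

*(ii) If also $r_nw(\theta_0,\varepsilon_n)\to_P0$, then (i) holds over $\mathcal T$. Moreover, for each $\eta>0$ there is a Borel set $E$ with $\mu(E)>1-\eta$, depending only on $\theta_0$, $(r_n)$ and $\eta$, such that*
$$\|\theta_n^*-\theta_0-\Pi_0(\theta_n-\theta_0)\|_E=o_P(r_n^{-1}).$$
*In particular, $Z_n^*\rightsquigarrow\Pi_0G$ in $\ell^\infty(E)$, and $Z_n^*(t)\rightsquigarrow\Pi_0G(t)$ for almost every $t$.*

No assumption is made on the number, dimension or shape of the plateaus. For equally spaced grids, the extra condition in (ii) follows from (B) and the mesh condition of WLC.

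The set $E$ cannot in general have full measure. Take $d=1$, $\theta_0(t)=(t-\frac12)_+$, $Z_n(t)=-t$, and linear interpolation. Then $\Pi_0Z_n$ equals $-\frac14$ on $(0,\frac12)$ and $-t$ on $(\frac12,1)$. Since $Z_n^*$ is continuous, the essential supremum of $|Z_n^*-\Pi_0Z_n|$ is at least $\frac18$. Thus the supremum in (i) converges although the process need not converge uniformly.

We prove Theorem 2 from three lemmas. For $\lambda\ge0$, define
$$D_\lambda^\nu h=\Pi^\nu(\lambda\theta_0+h)-\lambda\theta_0 .$$
If $\mu_n$ is the uniform distribution on $\mathcal T_n$, then $Z_n^*=D_{r_n}^{\mu_n}Z_n$ on the grid. The first lemma shows that $\lambda\mapsto D_\lambda^\nu h$ shares the basic properties of a closed martingale. It does not require $\theta_0$ to be continuous.

**Lemma 1.** *Let $\nu$ be any Borel probability measure on $\mathcal T$, and let $h$ be bounded and Borel.*

*(i) For every convex $\phi:\mathbb R\to\mathbb R$, $\int\phi(D_\lambda^\nu h)\,d\nu$ is non-decreasing in $\lambda$.*

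*(ii) For every sequence $\lambda_k\to\infty$, $D_{\lambda_k}^\nu h\to\Pi_0^\nu h$ $\nu$-almost everywhere.*

*(iii) As $\lambda\uparrow\infty$, $\operatorname{ess\,sup}D_\lambda^\nu h\uparrow\operatorname{ess\,sup}\Pi_0^\nu h=M_\nu^+(h)$ and $\operatorname{ess\,inf}D_\lambda^\nu h\downarrow\operatorname{ess\,inf}\Pi_0^\nu h=M_\nu^-(h)$.*

For $\phi(x)=x^2$, part (i) is a standard property of projections onto convex sets. The proof of (ii) borrows the use of positive sets from martingale theory for $\sigma$-lattices (Johansen, 1967; Brunk and Johansen, 1970), and an ordering argument in the spirit of Riesz's rising sun lemma.

Sets in $\mathcal S^+$ can be much thinner than a grid cell, so their averages are individually unstable under a change of measure. The second lemma controls their supremum nonetheless.

**Lemma 2.** *For $h\in C(\mathcal T)$ and $\epsilon>0$ there is $\delta>0$, not depending on $\theta_0$, with the following property. If $\nu$ is a product measure whose marginal distribution functions are continuous and uniformly within $\delta$ of the identity, then $M_\nu^+(h)\le M^+(h)+\epsilon$.*

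The third lemma compares the grid with the continuum.

**Lemma 3.** *For every $n$, $\|\theta_n^*-\Pi\theta_n\|_{\mathcal T}\le(d+1)\,w(\theta_n,4\varepsilon_n)$.*

Its proof shows that $\Pi_n$ preserves coordinatewise moduli of continuity. Łasica, Moll and Mucha (2017) prove a similar property for anisotropic total variation denoising.

### 2.3 Construction of confidence bands

Let $\sigma\in C(\mathcal T)$ be positive, and let $\sigma_n>0$ satisfy $\|\sigma_n-\sigma\|_{\mathcal T}\to_P0$. Consider the band with endpoints $\ell_n=\theta_n-c_n\sigma_n/r_n$ and $u_n=\theta_n+c_n\sigma_n/r_n$, and its corrected endpoints $\ell_n^*,u_n^*$. Define
$$N(h)=\max\left\{\sup_{S\in\mathcal S^+}\frac{\int_Sh\,d\mu}{\int_S\sigma\,d\mu},\ \sup_{S\in\mathcal S^-}\frac{-\int_Sh\,d\mu}{\int_S\sigma\,d\mu}\right\}\le\|h/\sigma\|_{\mathcal T}.$$

To calibrate the band, let $\hat Z_n$ be a resampled process whose conditional law converges weakly in probability to that of $G$. Choose constants $\lambda_n\to\infty$ with $\lambda_n/r_n\to0$. Let $\hat p_n(c)$ be the probability, given the data, that
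$$\Pi_n(\lambda_n\theta_n^*+\hat Z_n-c\sigma_n)\le\lambda_n\theta_n^*\le\Pi_n(\lambda_n\theta_n^*+\hat Z_n+c\sigma_n)\quad\text{on }\mathcal T_n.$$

**Corollary 1.** *Suppose that (W) holds with $G$ centered Gaussian, and that $\varepsilon_n\to_P0$.*

*(i) If $c_n\to_Pc>0$, then $P(\ell_n^*\le\theta_0\le u_n^*\text{ on }\mathcal T_n)\to P(N(G)\le c)$.*

*(ii) If $P(N(G)=0)<1-\alpha<1$ and $c_n=\inf\{c>0:\hat p_n(c)\ge1-\alpha\}$, then this coverage tends to $1-\alpha$.*

*Both statements hold over $\mathcal T$ if $r_nw(\theta_0,\omega_n)\to_P0$.*

The calibration needs only repeated isotonic regressions, and no estimate of the plateaus. Resampling at a slower rate $\lambda_n$ is a device of Dümbgen (1993) and Hong and Li (2018); see also Fang and Seo (2021).

## 3 Refined results under additional structure

Let $\mathcal F$ be the union of the open boxes in $(0,1)^d$ on each of which $\theta_0$ does not depend on at least one coordinate.

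### 3.1 Special case I: asymptotically linear estimators

Suppose that $\theta_0$ is continuous and that $\theta_n$ is uniformly asymptotically linear. Suppose also that its influence functions form a Donsker class and are continuous in $t$ in mean square, as in WLC. Then (W) holds with $r_n=n^{1/2}$ and $G$ centered Gaussian.

**Corollary 2.** *In this setting, assume the grid conditions of Theorem 2(ii), and let $c_n\to_Pc>0$.*

*(i) If $\theta_0$ is strictly increasing in each coordinate, then $\|\theta_n^*-\theta_n\|_{\mathcal T}=o_P(n^{-1/2})$.*

*(ii) If $\mathcal F=\emptyset$, then correction changes neither the limit law of the supremum error nor the limiting coverage.*

*If the law of $G$ has support $C(\mathcal T)$, both conditions are also necessary, and the limiting coverage strictly increases when $\mathcal F\ne\emptyset$.*

The two conditions differ when $d\ge2$. For $\theta_0(t)=t_1t_2$ and a fully supported $G$, uniform equivalence fails, yet the corrected band keeps the limiting coverage of the initial band.

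### 3.2 Special case II: kernel smoothed estimators

Kernel smoothers typically satisfy (A) but not (W). Let $\mathcal R$ be the set of points of $(0,1)^d$ having a neighborhood on which (C) holds. Consider a band with endpoints $\theta_n\mp\gamma_n/r_n$, where $\gamma_n$ is a positive function, and the following conditions.

- **(K1)** $\|Z_n\|_{\mathcal T}+\|\gamma_n\|_{\mathcal T}=o_P(r_n)$, and $P\{w(Z_n,1/r_n)+w(\gamma_n,1/r_n)\le b_n\}\to1$ for some constants $b_n\to0$.
- **(K2)** $\Lambda_n/\inf\gamma_n\to_P0$, where $\Lambda_n$ is the largest average of $|Z_n|$ along an axis-parallel line of $\mathcal T_n$.
- **(K3)** For each finite union $B$ of closed boxes in $\mathcal T$ and each $x\in\{0,1\}$,
$$P(|Z_n|\le\gamma_n+xb_n\text{ on }B\cap\mathcal T_n)\to(1-\alpha)^{\mu(B)}.$$

These conditions are modeled on bands of the Bickel and Rosenblatt (1973) type. There $\gamma_n$ has order $(\log n)^{1/2}$, line averages stay bounded, and exceedances are asymptotically Poisson. We take the conditions as hypotheses and do not verify them for a particular smoother.

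**Theorem 3.** *Under (K1)–(K3) and $\varepsilon_n\to_P0$, the coverage $p_n$ of the corrected band over $\mathcal T_n$ satisfies*
$$(1-\alpha)^{1-\mu(\mathcal F)}\le\liminf p_n\le\limsup p_n\le(1-\alpha)^{\mu(\mathcal R)}.$$
*In particular, $p_n\to(1-\alpha)^{\mu(\mathcal R)}$ if $\mu(\mathcal R\cup\mathcal F)=1$.*

The last condition holds if $\theta_0$ is real analytic on an open set of full measure. Indeed, on each component of that set, each partial derivative is either identically zero or almost everywhere positive.

## 4 Illustrative examples

### 4.1 Example 1: A G-computed distribution function with gaps

Let $\theta_0(t)=E\{P(Y\le t\mid A=a,W)\}$, and suppose that $g(W)=P(A=a\mid W)\ge\eta>0$. Let $\theta_n$ be uniformly asymptotically linear with the efficient influence function $\phi_t$ given in Section 4.1 of WLC. The class $\{\phi_t\}$ is Donsker, since $\phi_t$ is a fixed linear combination of bounded processes monotone in $t$. With $q=P(s<Y\le t\mid A=a,W)$,
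$$E(\phi_t-\phi_s)^2=E\{q(1-q)/g\}+\operatorname{Var}q\le\{\theta_0(t)-\theta_0(s)\}/\eta .$$
If $\theta_0$ is continuous, then (W) holds and $G$ is constant on every interval on which $\theta_0$ is. Theorem 1(iii) gives equivalence on a sufficiently fine grid. The two-sided Lipschitz bounds that WLC impose on the conditional distribution function can therefore be replaced by continuity of $\theta_0$.

### 4.2 Example 2: A conditional distribution function with an inactive exposure

Let $\theta_0(y,a)=P(Y\le y\mid A=a)$ be monotone, with conditional density bounded away from zero on $\mathcal T$. Let $\theta_n$ satisfy (A). If the exposure has no effect over some range, (C) fails. Theorem 1(ii) still applies with $J=\{2\}$ and $\delta_n=1/r_n$. On the grid, the bivariate correction agrees up to $o_P(r_n^{-1})$ with univariate isotonic regression in $a$, performed separately for each $y$.

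### 4.3 Example 3: A continuum of plateaus

Let $\theta_0(t)=\max(t_1,t_2)$. Off the diagonal, the plateaus are the segments $[0,y]\times\{y\}$ and $\{y\}\times[0,y]$. By Proposition 1, $\Pi_0G$ is the univariate isotonic regression of $G$ along each segment. The limit of $\max Z_n^*$ is the supremum of the averages of $G$ over segments $[x,y]\times\{y\}$ and $\{y\}\times[x,y]$ with $x<y$.

## 5 Discussion

Under (W), isotonic correction acts to first order by pooling errors within plateaus. This describes the estimator at almost every point, and it gives the exact limits of the supremum error and of the coverage.

Three limitations remain. Theorem 2 requires (W), which is stronger than (A), and for kernel smoothers we do not obtain a pointwise limit law on plateaus. Theorem 2(ii) says nothing about a prescribed point in the exceptional null set. Finally, Corollary 1(ii) holds for each fixed data-generating distribution, and we do not claim uniformity over nearly flat targets.

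## Appendix A: Preliminaries and proof of Theorem 1

We recall some standard facts (Barlow et al., 1972, Chapter 7), valid for both orders $\le$ and $\preceq$. Let $f^*$ be the projection of a bounded $f$ onto the cone $K$, and let $\rho=f-f^*$. Then $f^*\in K$ is characterized by
$$\int\rho f^*\,d\nu=0,\qquad\int\rho g\,d\nu\le0\quad(g\in K).\tag{1}$$
For Lipschitz $\psi$ and small $\epsilon$, $f^*\pm\epsilon\psi(f^*)\in K$. Hence $\int\rho\,\psi(f^*)\,d\nu=0$, and by approximation $\int_{\{f^*>c\}}\rho\,d\nu=0$. If $A$ is upper off a null set, applying (1) to its union and intersection with $\{f^*>c\}$ gives
$$\int_{A\cap\{f^*\le c\}}\rho\,d\nu\le0,\qquad\int_{\{f^*>c\}\setminus A}\rho\,d\nu\ge0.\tag{2}$$

If $f\le g$ and $S=\{g^*\le c<f^*\}$, then (2) gives $\int_Sf^*\le\int_Sf\le\int_Sg\le\int_Sg^*$, so $S$ is null. The projections therefore preserve order. They commute with adding constants, so they are 1-Lipschitz in supremum norm. With our convention on point values, this bound holds at every point for $\Pi$ and $\Pi_0$.

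Statements about infima follow from those about suprema by replacing each function $f$ by $t\mapsto-f(\mathbf 1-t)$ and reflecting the measure or grid. We also use the following principle.

**(T)** *Let $\Psi_n$ be possibly random functionals, Lipschitz in supremum norm with a common constant, such that $\Psi_n(h)\to_P0$ for each $h\in C(\mathcal T)$. Under (W), $\Psi_n(Z_n)\to_P0$.*

Indeed, for each $\epsilon>0$, finitely many open $\epsilon$-balls with continuous centers contain $G$ with probability greater than $1-\epsilon$. By the portmanteau theorem, the same is eventually true of $Z_n$. In particular, (W) implies $w(Z_n,\delta_n)\to_P0$ whenever $\delta_n\to_P0$.

**Proof of Theorem 1.** (i) On the grid, let $g(t)=\max\{\theta_n(s):s\in\mathcal T_n,\ s\le_Jt\}$. Then $g-V_n^J\le\theta_n\le g$, and $g$ is monotone in the coordinates outside $J$. Its partial regression $g^J$ is computed by applying one order-preserving operator to each of a family of parallel slices. Hence $g^J$ is monotone in all coordinates, and so $g^J=\Pi_ng$. Both $\theta_n^*$ and $\theta_n^J$ thus lie between $g^J-V_n^J$ and $g^J$. For the lower bound, $s\le t$ implies $\theta_n(s)-\theta_n(t)\le2\|\theta_n^*-\theta_n\|_{\mathcal T_n}$.

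(ii) With probability tending to one, $w(Z_n,\delta_n)\le r_nm_J(\delta_n)$. Given $s\le_Jt$, cut the segment from $s$ to $t$ into pieces of length $\delta_n$ and one shorter piece. The increment of $\theta_n$ is nonnegative over each full piece, and at least $-w(Z_n,\delta_n)/r_n$ over the last. So $r_nV_n^J\le w(Z_n,\delta_n)$, and (i) applies. Since cells have sides at most $2\omega_n$,
$$0\le\|\theta_n^*-\theta_n\|_{\mathcal T}-\|\theta_n^*-\theta_n\|_{\mathcal T_n}\le2w(\theta_n,\omega_n),\tag{3}$$
which gives the last claim.

(iii) Here $r_nw(\theta_n,\omega_n)\to_P0$. Let
$$\Gamma_\lambda(h)=\sup_{s\le t}\{h(s)-h(t)-\lambda[\theta_0(t)-\theta_0(s)]\},\qquad\Gamma(h)=\sup_{s\preceq t}\{h(s)-h(t)\}.$$
Rounding points down to the grid preserves order, so $r_nV_n^\emptyset=\Gamma_{r_n}(Z_n)+o_P(1)$. For continuous $h$, compactness gives $\Gamma_\lambda(h)\downarrow\Gamma(h)$. By (T), $r_nV_n^\emptyset\rightsquigarrow\Gamma(G)$. By (i) and (3), equivalence holds exactly when $\Gamma(G)=0$ almost surely. ∎

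## Appendix B: Proof of Theorem 2

**Proof of Lemma 1.** All integrals are with respect to $\nu$. Fix $H>\|h\|_{\mathcal T}$. Since $\Pi^\nu(\lambda\theta_0)=\lambda\theta_0$, we have $|D_\lambda^\nu h|<H$ almost everywhere. The same bound holds for $z=\Pi_0^\nu h$.

*Part (i).* By approximation, we may take $\phi$ twice continuously differentiable. For $0\le\lambda_1<\lambda_2$, put $f_i=\Pi^\nu(\lambda_i\theta_0+h)$, $z_i=f_i-\lambda_i\theta_0$, and
$$v=\frac{\lambda_2z_1-\lambda_1z_2}{\lambda_2-\lambda_1}=\frac{\lambda_2f_1-\lambda_1f_2}{\lambda_2-\lambda_1}.$$
Then $\phi'(v)$ is a locally Lipschitz function of the bounded pair $(f_1,f_2)$, non-decreasing in $f_1$ and non-increasing in $f_2$. For large $R$, both $Rf_2+\phi'(v)$ and $Rf_1-\phi'(v)$ are therefore monotone. By (1),
$$\int(h-z_2)\phi'(v)\le0\le\int(h-z_1)\phi'(v).$$
With $\beta=\lambda_1/\lambda_2$, we have $z_1=\beta z_2+(1-\beta)v$, so $z_2-z_1=(1-\beta)(z_2-v)$. Hence $\int(z_2-v)\phi'(v)\ge0$, and convexity gives $\int\phi(v)\le\int\phi(z_2)$. Consequently,
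$$\int\phi(z_1)\le\beta\int\phi(z_2)+(1-\beta)\int\phi(v)\le\int\phi(z_2).$$

*An approximation.* Call a set *elementary* if it has the form $\bigcup_i(U_i\cap P_i)$, where the $U_i$ are Borel upper sets and the finitely many slabs $P_i=\{a_{i-1}<\theta_0\le a_i\}$ partition $\mathcal T$. We claim that every measurable set $A$ that is $\preceq$-upper off a null set is a limit in measure of elementary sets.

By Lusin's theorem, there is a compact set $Q$ of measure arbitrarily close to one, avoiding the null set, on which $\theta_0$ and $1_A$ are continuous. The pairs $s\le t$ with $s\in A\cap Q$ and $t\in Q\setminus A$ form a compact set. On it, $\theta_0(t)-\theta_0(s)$ is positive, and hence at least some $\kappa>0$. Take slabs of width less than $\kappa$. Let $U_i$ be the upper set generated by the compact set $A\cap Q\cap\{a_{i-1}\le\theta_0\le a_i\}$; it is closed. The resulting elementary set agrees with $A$ on $Q$, which proves the claim.

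*Part (ii).* We may assume $\lambda_k>0$. Write $f_k=\Pi^\nu(\lambda_k\theta_0+h)$ and $z_k=f_k-\lambda_k\theta_0$. Discard a null set outside which every $f_k$ is monotone and $|z_k|<H$. Fix $m\in(-H,H)$. Call a set $B$ *positive* if $\int_{B\setminus A}(h-m)\ge0$ for every measurable $A$ that is upper off a null set. Positivity is preserved by removing an upper set, by disjoint unions, and by monotone limits.

For rational $b$, let
$$B_{k,b}=\{f_k>m+\lambda_kb\}\cap\{\theta_0\le b\}.$$
Then $\bigcup_bB_{k,b}=\{z_k>m\}$. By (2), $\int_{B_{k,b}\setminus A}(h-z_k)\ge0$ for upper $A$, so each $B_{k,b}$ is positive.

Given finitely many such sets, label them $B_i=B_{k_i,b_i}$ with $b_1\ge b_2\ge\cdots$. Since $\theta_0\le b_l$ on $B_i$ for $l<i$,
$$B_i\setminus\bigcup_{l<i}B_l=B_i\setminus\bigcup_{l<i}\{f_{k_l}>m+\lambda_{k_l}b_l\}.$$
The set removed on the right is upper, so these disjoint pieces are positive. Thus every finite or countable union of sets $B_{k,b}$ is positive.

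Let $W=\limsup_k\{z_k>m\}$. For real $a$, let $W_k^a$ be the union of the $B_{k,b}$ with $b>a+2H/\lambda_k$. On $B_{k,b}$ we have $\theta_0>b-2H/\lambda_k$. Therefore
$$\{z_k>m,\ \theta_0>a+2H/\lambda_k\}\subseteq W_k^a\subseteq\{z_k>m,\ \theta_0>a\}.$$
It follows that $W\cap\{\theta_0>a\}=\limsup_kW_k^a$ is positive. Removing an upper set $\{\theta_0>a'\}$ shows that the intersection of $W$ with any slab is positive. Summing over slabs gives
$$\int_{W\setminus A}(h-m)\ge0$$
for elementary $A$. By the approximation, this extends to every $A$ that is $\preceq$-upper off a null set.

Take $A=\{z>m'\}$ with $m'<m$, and put $S=W\cap\{z\le m'\}$. Each $z_k$ is $\preceq$-monotone, so $W$ is $\preceq$-upper. Applying (2) for the order $\preceq$,
$$m\,\nu(S)\le\int_Sh\le\int_Sz\le m'\nu(S).$$
So $S$ is null. Letting $m'<m$ range over the rationals gives $\limsup z_k\le z$ almost everywhere. Reflection gives $\liminf z_k\ge z$.

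*Part (iii).* Apply (i), (ii) and dominated convergence with $\phi(x)=(x-c)_+$. This shows that $\operatorname{ess\,sup}D_\lambda^\nu h$ is non-decreasing in $\lambda$ and at most $\operatorname{ess\,sup}z$. By (ii), its limit is at least $\operatorname{ess\,sup}z$.

Each $S\in\mathcal S^+$ is $\preceq$-upper, so $\int_Sh\le\int_Sz$. Hence $M:=M_\nu^+(h)\le\operatorname{ess\,sup}z$. Conversely, an elementary set $A$ is a disjoint union of members of $\mathcal S^+$, so $\int_A(h-M)\le0$. By approximation this holds for $A=\{z>M\}$, for which $\int_Ah=\int_Az$. That set is therefore null. ∎

**Proof of Lemma 2.** We replace the marginals by Lebesgue measure one at a time, so it suffices to treat one replacement. Write points as $(x,y)$ with $x\in[0,1]$. Let $\nu=\nu_1\otimes\pi$ and $\nu'=dx\otimes\pi$, where $\pi$ is an arbitrary probability measure. Put $g=h-M_{\nu'}^+(h)$ and $H=2\|h\|_{\mathcal T}+1$, so that $|g|\le H$.

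Fix $S=U\cap L$ with $L=\{\theta_0\le b\}$. For every Borel upper set $U'$,
$$\int_{U'\cap L}g\,d\nu'\le0.\tag{4}$$
Let $1-p(y)$ and $q(y)$ be the lengths of the sections of $U$ and $L$ at $y$. Both $p$ and $q$ are Borel and non-increasing. Since $\nu_1$ has no atoms, $L=\{x<q(y)\}$ and $S=\{p(y)<x<q(y)\}$ up to sets that are null for both measures. For $\eta>0$, define
$$I(y)=\int_{(p,q)}g\,d\nu_1,\qquad I_1(y)=\int_{(p+\eta,q)}g\,dx,\qquad I_2(y)=\int_{(\max(p,q-\eta),q)}g\,d\nu_1,$$
where an interval with reversed endpoints is empty.

Taking $U'=\{x>p(y)+\eta\}$ in (4) gives $\int I_1\,d\pi\le0$.

Next fix $x$, and let $Y_x=\{y:p(y)<x<q(y)\le x+\eta\}$. For $s>0$, the set
$$U'=\{(x',y):x'>\max(x,q(y)-s),\ p(y)<x,\ q(y)\le x+\eta\}$$
is upper. Divide (4) by $s$ and let $s\downarrow0$, to obtain $\int_{Y_x}g(q(y),y)\,d\pi\le0$. Hence $\int_{Y_x}g(x,y)\,d\pi\le w(h,\eta)\pi(Y_x)$. Integrating in $x$ against $\nu_1$ gives
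$$\int I_2\,d\pi\le w(h,\eta)\,\nu(S).$$

Now fix an integer $k\ge1$, and let $\eta$ range over $2^{-k-1},\dots,2^{-2k}$. By cutting $[0,1]$ into $n'$ equal parts, we see that the integrals of $g(\cdot,y)$ against $\nu_1$ and $dx$, over any interval, differ by at most $2w(h,1/n')+2n'H\delta$. Choose $n'$ and then $\delta$ so that this is at most $H2^{-2k}$, and so that $4\delta\le2^{-2k}$.

Let $l(y)=q-p$ and $\tau(y)=\nu_1((p,q))$. If $l\le\eta$, then $I=I_2$ and $I_1=0$. If $l>\eta$, then $\tau\ge l-2\delta\ge l/2$, and
$$I-I_1-I_2=\int_p^{q-\eta}g\,d\nu_1-\int_{p+\eta}^qg\,dx\le3H\eta\le6H\frac\eta l\,\tau .$$
Therefore
$$\int_Sg\,d\nu\le w(h,2^{-k})\,\nu(S)+6H\int_{\{l>\eta\}}\frac\eta l\,\tau\,d\pi .$$
For each $y$, the sum of $\eta/l$ over dyadic $\eta<l$ is at most $2$. Also $\int\tau\,d\pi=\nu(S)$. Averaging over the $k$ values of $\eta$ gives
$$M_\nu^+(h)\le M_{\nu'}^+(h)+w(h,2^{-k})+12H/k.$$
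Take $k$ so large that the last two terms total at most $\epsilon/d$. ∎

**Proof of Lemma 3.** Let $f=\theta_n$, $g=\Pi_nf$ and $c=w(f,\delta)$. We first show that $g$ changes by at most $c$ between grid points that differ by at most $\delta$ in a single coordinate.

Suppose instead that $g(x',y_0)>g(x,y_0)+c$ with $0<x'-x\le\delta$, and choose such a triple with $x'-x$ minimal. Put $a=g(x,y_0)$ and
$$Y=\{y:g(x,y)\le a,\ g(x',y)>a+c\}.$$
By minimality, $a<g(x'',y)\le a+c$ whenever $y\in Y$ and $x<x''<x'$. Hence the upper set generated by $\{x\}\times Y$ meets $\{g\le a\}$ exactly in $\{x\}\times Y$. Likewise, the lower set generated by $\{x'\}\times Y$ meets $\{g>a+c\}$ exactly in $\{x'\}\times Y$. By (2), the average of $f(x,\cdot)$ over $Y$ is at most $a$, and that of $f(x',\cdot)$ exceeds $a+c$. This contradicts the definition of $c$. Thus $|g(s)-g(s')|\le d\,w(f,\delta)$ for grid points with $\|s-s'\|\le\delta$.

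The map $\varphi_n$ is constant on congruent boxes that tile $\mathcal T$. Averaging a monotone function over these boxes keeps it monotone, and does not increase its $L_2$ distance to $f\circ\varphi_n$. Therefore
$$(\Pi_nf)\circ\varphi_n=\Pi(f\circ\varphi_n)\quad\text{almost everywhere},\tag{5}$$
and so $|g\circ\varphi_n-\Pi f|\le w(f,\varepsilon_n)$ almost everywhere.

If $\|t'-t\|\le\varepsilon_n$, every vertex of a cell containing $t$ is within $4\varepsilon_n$ of $\varphi_n(t')$. For almost every such $t'$, it follows that $|\theta_n^*(t)-\Pi f(t')|\le(d+1)w(f,4\varepsilon_n)$. Averaging over balls shrinking to $t$ finishes the proof. ∎

**Proof of Theorem 2.** (i) Fix $h\in C(\mathcal T)$. For a map $\varphi:\mathcal T\to\mathcal T$ that acts on each coordinate by a non-decreasing function, put
$$s_\lambda(\varphi)=\operatorname{ess\,sup}\{\Pi[(\lambda\theta_0+h)\circ\varphi]-\lambda\theta_0\circ\varphi\}.$$
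If $\varphi$ and $\varphi'$ are uniformly within $\xi$ of each other, then
$$|s_\lambda(\varphi)-s_\lambda(\varphi')|\le2\lambda w(\theta_0,\xi)+w(h,\xi).\tag{6}$$

Let $\nu=\mu\circ\varphi^{-1}$. When $\varphi=\varphi_n$, (5) gives $s_\lambda(\varphi)=\operatorname{ess\,sup}_\nu D_\lambda^\nu h$. The same identity holds when the components of $\varphi$ are strictly increasing. In that case, composition with $\varphi$ is an isometry of $L_2(\nu)$ onto $L_2(\mu)$, its inverse is composition with the marginal distribution functions of $\nu$, and both preserve monotonicity.

Take any deterministic grids with $\varepsilon_n\to0$, and any $\lambda_n\to\infty$. For fixed $\lambda$, Lemma 1(iii) and (6) give
$$\liminf_ns_{\lambda_n}(\varphi_n)\ge\lim_ns_\lambda(\varphi_n)=s_\lambda(\mathrm{id}).$$
The right side increases to $M^+(h)$ as $\lambda\to\infty$.

For the reverse bound, let $\varphi_n'=(1-\xi_n)\varphi_n+\xi_n\,\mathrm{id}$. By (6), we can choose $\xi_n\in(0,1)$ so that $|s_{\lambda_n}(\varphi_n)-s_{\lambda_n}(\varphi_n')|\le1/n$. The components of $\varphi_n'$ are strictly increasing and within $\varepsilon_n$ of the identity. So $\nu_n=\mu\circ(\varphi_n')^{-1}$ is a product measure whose marginal distribution functions are continuous and within $\varepsilon_n$ of the identity. By Lemmas 1(iii) and 2,
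$$s_{\lambda_n}(\varphi_n)\le M_{\nu_n}^+(h)+1/n\le M^+(h)+o(1).$$

Thus $\max_{\mathcal T_n}D_{\lambda_n}^{\mu_n}h\to M^+(h)$. Since the sequences were arbitrary, the convergence holds in probability for random grids with $\varepsilon_n\to_P0$. Principle (T) gives the first assertion, and reflection gives the second. The limit law follows from the continuous mapping theorem and Lemma 1(iii).

(ii) The extrema of $Z_n^*$ over $\mathcal T$ and over $\mathcal T_n$ differ by at most $r_nw(\theta_0,2\omega_n)=o_P(1)$. By Lemma 3,
$$\|Z_n^*-D_{r_n}Z_n\|_{\mathcal T}\le4(d+1)\{r_nw(\theta_0,\varepsilon_n)+w(Z_n,\varepsilon_n)\}=o_P(1).$$
Let $h_1,h_2,\dots$ be dense in $C(\mathcal T)$. By Lemma 1(ii) and Egorov's theorem, $D_{r_n}h_i\to\Pi_0h_i$ uniformly off a Borel set of measure less than $\eta2^{-i}$. Let $E$ be the complement of the union of these sets. Both operators are 1-Lipschitz, so $\|D_{r_n}h-\Pi_0h\|_E\to0$ for every continuous $h$. Principle (T) gives the expansion, and continuous mapping gives the weak limit. Letting $\eta\downarrow0$ along a sequence gives the statement for almost every $t$. ∎

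## Appendix C: Proof of Proposition 1

For $J\subseteq\{1,\dots,d\}$, a *$J$-slice* is obtained by fixing the coordinates outside $J$. Let $v_J(t)$ be the $|J|$-dimensional volume of $\{\theta_0=\theta_0(t)\}$ within the $J$-slice through $t$, with $v_\emptyset=1$. This function is Borel by Fubini's theorem, and $j\in J(t)$ exactly when $v_{\{j\}}(t)>0$. We claim that, for almost every $t$,
$$v_J(t)>0\iff J\subseteq J(t).\tag{7}$$

Each slice has countably many level sets of positive volume. By Fubini's theorem, almost every point of such a set has a section of positive length in every direction $j\in J$. This proves the forward implication.

Conversely, let $J=\{j_1,\dots,j_k\}$ and $E_0=\{t:J\subseteq J(t)\}$. Let $E_i$ consist of the $t\in E_0$ for which
$$\{x>0:t+xe_{j_i}\in E_{i-1},\ \theta_0(t+xe_{j_i})=\theta_0(t)\}$$
has positive length. On a line in direction $j_i$, all but countably many points of $E_0$ are interior to an interval of constancy. The Lebesgue density theorem then shows, by induction, that $E_0\setminus E_i$ is null. From $t\in E_k$ we can take one positive step in each direction of $J$ without changing $\theta_0$. By monotonicity, $\theta_0$ is constant on the resulting box, and (7) follows.

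Let $\Omega$ be the set of full measure on which (7) holds for all $J$. Suppose that $s,t\in\Omega$ and $s\in C(t)$. Then $v_J(s)=v_J(t)$ for all $J\supseteq J(t)$, so (7) gives $J(s)=J(t)$. Hence the plateaus partition $\Omega$. Also, $s\preceq t$ implies $s\in C(t)$, since $\theta_0$ is constant on the box $[s,t]$.

For bounded Borel $g$, let $\bar g(t)$ be its average over $C(t)$. Let $B\subseteq\Omega$ be a Borel union of cells of this partition. Then
$$\int_Bg\,d\mu=\int_B\bar g\,d\mu.\tag{8}$$
To see this, restrict to $\{J(t)=J\}$ and apply Fubini's theorem. In almost every $J$-slice, this part of $B$ is, up to a null set, a countable disjoint union of plateaus.

Let $z=\Pi_0h$ and $\rho=h-z$. For such $B$ and any Borel upper set $U$, the functions $\pm1_B$, $z\pm1_Bz$ and $1_{B\cap U}$ are $\preceq$-monotone off a null set. Apply (1) and (8), taking for $B$ the set where the relevant average has the wrong sign. Almost everywhere, we obtain
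$$\bar\rho=0,\qquad\overline{\rho z}=0,\qquad\overline{\rho1_U}\le0.$$
These hold simultaneously for all finite unions $U$ of boxes $[q,\mathbf 1]$ with rational $q$. Such unions approximate in measure every upper set of a slice, because its boundary is null. Applying (8) to the indicator of a null set shows that $z$ is monotone almost everywhere on $C(t)$, for almost every $t$. Integrating over the level sets of a monotone test function now yields (1) on $C(t)$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The functional $N$ is nonnegative, convex and continuous. Gaussian measures are log-concave (Borell, 1974), so $F(c)=P(N(G)\le c)$ is log-concave. It is positive for $c>0$, because $0$ is in the support of a centered Gaussian measure on $C(\mathcal T)$. Hence $F$ is continuous on $(0,\infty)$, and strictly increasing there as long as $F<1$.

(i) The corrected band covers $\theta_0$ on the grid exactly when
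$$Q_n=r_n\max_{\mathcal T_n}\max(\ell_n^*-\theta_0,\ \theta_0-u_n^*)\le0.$$
Theorem 2(i), applied to $\ell_n$ and $u_n$, gives $Q_n=Q(Z_n)+o_P(1)$, where
$$Q(h)=\max\{M^+(h-c\sigma),\,-M^-(h+c\sigma)\}.$$
The number $Q(h)$ lies between $(N(h)-c)\min\sigma$ and $(N(h)-c)\max\sigma$. So $Q(G)$ has no atom at zero, and $P(Q_n\le0)\to F(c)$. Passing from $\mathcal T_n$ to $\mathcal T$ changes $Q_n$ by at most $r_nw(\theta_0,2\omega_n)$.

(ii) Write the event defining $\hat p_n(c)$ as $\{\hat Q_n\le0\}$ in the same way. Replacing $\theta_n^*$ by $\theta_0$ changes $\hat Q_n$ by at most $2\lambda_n\|Z_n\|_{\mathcal T}/r_n=o_P(1)$. Apply Theorem 2(i) at rate $\lambda_n$ to $\theta_0+(\hat Z_n\mp c\sigma_n)/\lambda_n$. This gives $\hat Q_n=Q(\hat Z_n)+o_P(1)$ unconditionally, and hence conditionally in probability. So $\hat p_n(c)\to_PF(c)$ for each $c>0$. Since $\hat p_n$ is non-decreasing, $c_n$ converges in probability to the unique positive solution of $F(c)=1-\alpha$. Now apply (i). ∎

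The remaining proofs use the following observation. Every point of $\mathcal F$ is interior to a closed cube $B$, of some side $\eta$, such that for some $j$ the function $\theta_0$ is free of $t_j$ on $B\cup B'$, where $B'=B+\eta e_j\subseteq\mathcal T$. By the definition of $\mathcal S^+$:

**(F)** *If a line in direction $j$ meets $S\cap B$, where $S\in\mathcal S^+$, then its whole intersection with $B'$ lies in $S$.*

**Proof of Corollary 2.** Part (i) and its converse follow from Theorem 1(iii). For the converse, if $s\preceq t$ and $s\ne t$, then $\{h:h(s)>h(t)\}$ is a nonempty open subset of $C(\mathcal T)$.

Suppose that $\mathcal F=\emptyset$. Then each of the closed sets $\{t:t+e_j/k\in\mathcal T,\ \theta_0(t+e_j/k)=\theta_0(t)\}$ has empty interior. By Baire's theorem, the points of $(0,1)^d$ lying in none of them are dense. At such a point $t$, the compact sets $\{s\ge t:\theta_0(s)\le\theta_0(t)+1/k\}$ belong to $\mathcal S^+$, have positive measure, and shrink to $\{t\}$. Together with reflection, this gives $N(h)=\|h/\sigma\|_{\mathcal T}$ for all continuous $h$. Part (ii) follows from Corollary 1, and from Theorem 2 with $\sigma=1$.

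If $\mathcal F\ne\emptyset$, take $B$, $\eta$ and $j$ as in (F). Let $h\ge0$ be continuous with $\|h/\sigma\|_{\mathcal T}=2c$, supported in a part of $B$ of width $\xi$ in direction $j$. Integrating along lines and using (F),
$$N(h)\le\frac{2c\,\xi\max\sigma}{\eta\min\sigma},$$
which is less than $c$ for small $\xi$. The open set $\{h:N(h)<c<\|h/\sigma\|_{\mathcal T}\}$ is therefore nonempty, and it has positive probability under full support. So the limiting coverage strictly increases. Taking $\sigma=1$ shows that the limit law of the supremum error changes. ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* Let $R\subset\mathcal R$ be a finite union of closed boxes. By compactness, there are $\eta,K>0$ such that (C) holds with constant $K$ on the closed $\eta$-ball about each $t\in R$. Put $f=r_n\theta_0+h$, where $h=Z_n\mp\gamma_n$. By (K1), with probability tending to one, $w(h,1/r_n)\le b_n\le K$ and $2\|h\|_{\mathcal T}\le r_nK\eta$.

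Let $t\in R\cap\mathcal T_n$ and $s\le t$. If $\|t-s\|\le\eta$, the argument for Theorem 1(ii) gives $f(s)\le f(t)+b_n$. Otherwise $\theta_0(t)-\theta_0(s)\ge K\eta$, and $f(s)\le f(t)$. The corresponding bounds hold for $s\ge t$. Order preservation gives
$$\min_{s\ge t}f(s)\le\Pi_nf(t)\le\max_{s\le t}f(s),$$
with $s$ ranging over the grid. Hence $|\Pi_nf-f|\le b_n$ on $R\cap\mathcal T_n$. Coverage by the corrected band then forces $|Z_n|\le\gamma_n+b_n$ on this set. By (K3), $\limsup p_n\le(1-\alpha)^{\mu(R)}$. Let $\mu(R)\uparrow\mu(\mathcal R)$.

*Lower bound.* Let $A$ be a finite union of closed boxes such that the closure of $\mathcal T\setminus A$ lies in $\mathcal F$. Using dyadic cubes, $\mu(A)$ can be made arbitrarily close to $1-\mu(\mathcal F)$. Cover $\mathcal T\setminus A$ by cubes $B_1,\dots,B_k$ as in (F), with sides at least $\eta$. If $A=\mathcal T$, no cubes are needed and order preservation suffices.

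By (K2), with probability tending to one, $\varepsilon_n\le\eta/4$ and $\eta\inf\gamma_n\ge2(k+1)\Lambda_n$. Let $S\in\mathcal S^+$, and consider a grid line in the direction attached to $B_i$ that meets $S\cap B_i$. By (F), a fraction at least $\eta-2\varepsilon_n\ge\eta/2$ of its points lies in $S$. Along this line, the average of $1_S(\gamma_n-Z_n)_+$ is therefore at least $\frac\eta2\inf\gamma_n-\Lambda_n\ge k\Lambda_n$. The average of $(Z_n-\gamma_n)_+$ is at most $\Lambda_n$. Summing over such lines,
$$\sum_{S\cap B_i\cap\mathcal T_n}(Z_n-\gamma_n)_+\le\frac1k\sum_{S\cap\mathcal T_n}(\gamma_n-Z_n)_+.$$

If $|Z_n|\le\gamma_n$ on $A\cap\mathcal T_n$, summing over $i$ gives $M_{\mu_n}^+(Z_n-\gamma_n)\le0$. By Lemma 1(iii), the corrected lower endpoint is then at most $\theta_0$ throughout $\mathcal T_n$. Reflection handles the upper endpoint. By (K3), $\liminf p_n\ge(1-\alpha)^{\mu(A)}$. Let $\mu(A)\downarrow1-\mu(\mathcal F)$.

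The final statement follows because $\mathcal R$ and $\mathcal F$ are disjoint. ∎
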